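# Mixed Memberships under $\ell_p$ Normalization: When the Community Matrix Can Be Estimated Faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the community matrix in the overlapping block model whose membership vectors are nonnegative and have unit $\ell_p$ norm, for a known $p\ge1$. The case $p=1$ is the Mixed Membership Stochastic Block Model (MMSB). The number $K$ of communities is fixed, the community matrix is well conditioned, the memberships are i.i.d. from an unknown law, and the degree $d$ is a positive power of the number $n$ of nodes. If the law dominates a fixed nonzero absolutely continuous measure, the minimax rate is $(nd)^{-1/2}$ for every $p\notin\{1,2\}$, and no pure nodes are needed. For $p\in\{1,2\}$, no estimator uniformly improves on $d^{-1/2}$ by a power of $n$. If we assume only a positive fraction of pure nodes in each community, the rate can depend on the arithmetic of $p$. Up to factors $n^{o(1)}$, it is $d^{-1/2}$ for every irrational $p$, while for $K=2$ and $p=a/b\in(1,2)$ in lowest terms it is $\min\{d^{-1/2},(nd^{b+1})^{-1/(2a+2)}\}$.

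## 1 Introduction

In many social and biological networks a node takes part in several communities. A standard model gives node $i$ a nonnegative membership vector $\theta_i$ and joins two nodes with probability $\rho\,\theta_iB\theta_j^T$. Most provable estimators of the community matrix $B$ have three steps:

1. Embed the nodes using the leading eigenvectors of the adjacency matrix.
2. Find the corners of the point cloud. They correspond to *pure* nodes, which belong to one community only.
3. Compute $B$ from the corners.

The SPOC algorithm of Panov, Slavnov and Ushakov [15] is of this kind. When the membership law has an atom at every pure vector and $K$ is fixed, they bound its relative error by $O(\sqrt{\log n/(\rho^2n)})$. They expect that a factor $\sqrt\rho$ can be gained by a finer analysis, and a factor $\sqrt n$ by another algorithm. With $d=n\rho$, and ignoring logarithms, the first gain gives $d^{-1/2}$ and the two together give $(nd)^{-1/2}$.

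The rate $d^{-1/2}$ has since been reached, up to logarithms [7, 13]. With a positive fraction of pure nodes, Noskov and Panov [14] prove a lower bound of order $(nd)^{-1/2}$. They attain this rate in sufficiently dense graphs, under conditions that limit the number of nearly pure nodes.

The model also needs a normalization of the vectors $\theta_i$. In [15] the $\ell_1$ norm is preferred for its probabilistic meaning, and other choices are mentioned as possible. OCCAM [17] uses the $\ell_2$ norm. Mao, Sarkar and Chakrabarti [12] cover all $\ell_p$ norms in a single framework based on pure nodes. These last two works allow free degree parameters, which absorb the choice of norm. The model of [15] has no such parameters.

We show that in this model the normalization decides how much of the expected factor $\sqrt n$ can be gained. Let $K$ be fixed, $B$ well conditioned and $d$ a positive power of $n$.

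1. If a fixed part of the membership law is absolutely continuous, the whole factor $\sqrt n$ is gained for every $p\ge1$ other than $1$ and $2$, and this is optimal. No pure nodes or separation conditions are needed.
2. For $p\in\{1,2\}$, no power of $n$ is gained in the minimax sense, even with a positive fraction of pure nodes.
3. If only a positive fraction of pure nodes is assumed, no power of $n$ is gained for irrational $p$. For rational $p>1$ we prove a lower bound that involves the denominator of $p$. Its exponent is sharp when $K=2$ and $1<p<2$.

Several ingredients have precedents. Item 2 is a network analogue of a phenomenon found by Carpentier et al. [4] for the smallest of many Gaussian means, and we include it for contrast. Our lower bounds use moment matching [4, 11]. Our estimators use the alignment of node blocks [2], Taylor bias correction with sample splitting [6, 8], and bias-corrected surface fitting [16]. Latent positions on curves are studied in [3], and recovery of a simplex from its faces in [5]. To our knowledge, the rates in items 1 and 3 are new.

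Section 2 defines the model and discusses identifiability. Section 3 describes the estimators, Section 4 states the main results, and Section 5 gives examples. Section 6 lists open questions. The analysis and proofs are in Sections 7–9.

## 2 Block model with $\ell_p$-normalized memberships

### 2.1 The model

Vectors are rows. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix $K\ge2$ and $p\ge1$, and let
$$\mathbb S_p=\Big\{\theta\in[0,1]^K:\ \sum_k\theta_k^p=1\Big\}.$$
The rows $\theta_1,\dots,\theta_n$ of $\Theta$ are i.i.d. from a law $\mu$ on $\mathbb S_p$. Given $\Theta$, the symmetric adjacency matrix $A$ has zero diagonal and independent entries
$$A_{ij}\sim\mathrm{Bernoulli}(\rho\,\theta_iB\theta_j^T),\qquad i<j.$$
The scale $\rho\le1$ is known. We assume $d=n\rho\asymp n^\alpha$ for a fixed $\alpha\in(0,1]$, and we put $\sigma=d^{-1/2}$.

The matrix $B$ lies in the set $\mathcal B$ of symmetric matrices with entries in $[0,K^{-2}]$ and smallest singular value at least $\beta$. Here $0<\beta\le1/(32K^4)$ is fixed. The loss is
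$$\mathrm{dist}(\hat B,B)=\min_\Pi\|\hat B-\Pi B\Pi^T\|_F,$$
where $\Pi$ runs over permutation matrices. On $\mathcal B$ it is equivalent to the relative error used in [15].

We describe a class of membership laws by a fixed measure $\nu$ on $\mathbb S_p$ of total mass $|\nu|\in(0,1)$. The class consists of all probability measures $\mu\ge\nu$, so the remaining mass is arbitrary. The *minimax error* $R_n(\nu)$ is the infimum of all $r$ for which some estimator satisfies
$$\mathbb P\big(\mathrm{dist}(\hat B,B)>r\big)\le1/4\qquad\text{for all }B\in\mathcal B,\ \mu\ge\nu.$$

Estimators and the constants $c,C>0$ may depend on all fixed quantities, but not on $B$ or $\mu$. All statements are for large $n$, and the symbols $o_P$ and $O_P$ are uniform over the class. We write $\mu M$ for the image of $\mu$ under $\theta\mapsto\theta M$.

### 2.2 Identifiability

The pairs $(\Theta,MBM^T)$ and $(\Theta M,B)$ give the same graph. Pure nodes are usually assumed in order to exclude nontrivial matrices $M$. For most $p$ the normalization already excludes them. The next result is a local form of the classical description of the isometries of $\ell_p$ [9].

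**Theorem 1.** *Let $p\notin\{1,2\}$, and let $E\subset\mathbb S_p$ have positive surface measure.*

*(a) If $M$ is invertible and $\|\theta M\|_p=1$ on $E$, then $M$ is a signed permutation matrix.*

*(b) If $\sum_k\theta_k^{p-1}(\theta H)_k=0$ on $E$, then $H=0$.*

For $p\in\{1,2\}$ both statements fail, because a continuous group of linear maps slides the surface along itself.

## 3 Algorithm

The procedure has an integer parameter $J\ge1$, which does not grow with $n$.

1. Compute $J+1$ embeddings of a block of nodes, with conditionally independent noise. Each embedding of node $i$ is close to $\theta_iF$, for an unknown matrix $F$.
2. Estimate $F$ by fitting the surface $\mathbb S_pF$.
3. Convert this estimate into an estimate of $B$.

### 3.1 Repeated spectral embedding

Take disjoint blocks of nodes $V_*,V_0,\dots,V_{J+1}$ of size $m=\lfloor n/(J+3)\rfloor$. Let $A^{jl}$ be the submatrix of $A$ with rows in $V_j$ and columns in $V_l$. Let $\hat U_j$ contain the $K$ leading eigenvectors of $A^{jj}$, with eigenvalues ordered by modulus. Obtain $W_j$ by projecting each row of $\sqrt m\,\hat U_j$ onto the ball of radius $C_0$. For $j\ne l$ put $\hat E_{jl}=W_j^TA^{jl}W_l/(m^2\rho)$, and define
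$$\hat T_j=\hat E_{J+1,j}^{-1}\hat E_{J+1,0}\quad(0\le j\le J),\qquad \hat Q=(\hat E_{01}\hat T_1)^{-1}.$$

For $i\in V_*$ and $0\le j\le J$, let $X_i^j$ be row $i$ of $A^{*j}W_j\hat T_j/(m\rho)$. For a smooth function $g$ on $\mathbb R^K$, we estimate $\bar g=m^{-1}\sum_{i\in V_*}g(\theta_iF)$ by
$$\hat g=\frac1m\sum_{i\in V_*}\sum_{k=0}^J\frac1{k!}\nabla^kg(X_i^0)\big[X_i^1-X_i^0,\dots,X_i^k-X_i^0\big].\tag{1}$$

### 3.2 Fitting the surface

Let $\mathcal K=\{G:\|G\|\le C_1,\ \|G^{-1}\|\le C_1\}$. The constants $C_0$ and $C_1$ are chosen in Section 9.2. We use one of two fits.

**Global fit.** Put
$$\Psi(x)=e^{-|x|^2}(x_1\cdots x_K)^{2J+4}\big(\|x\|_p^p-1\big)^2.$$
Let $\hat\Lambda(G)$ be the estimate (1) for $g(x)=\Psi(xG)$. Choose a minimizer $\hat G$ of $\hat\Lambda$ on $\mathcal K$, and set $\hat F=\hat G^{-1}$.

**Local fit.** This fit uses a radius $r$ and a lower bound $\pi$ on the fraction of pure nodes in each community. Fix a smooth function $\chi\ge0$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Consider the functions
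$$g_{z,\gamma}(x)=\chi\Big(\frac{x-z}r\Big)\Big(\frac{x-z}r\Big)^\gamma.\tag{2}$$
Here $\gamma$ is a multi-index of degree at most $J$, and $z$ runs over an $r$-net of size $O(r^{-K})$ in the ball of radius $C_1\sqrt K$.

Call a pair $(\tilde F,\tilde\mu)$ *admissible* if $\tilde F\in\mathcal K$ and $\tilde\mu$ is a law on $\mathbb S_p$ with mass at least $\pi/2$ at each basis vector $e_k$. Let $\hat F$ be the matrix of any admissible pair such that
$$\Big|\hat g-\int g\,d(\tilde\mu\tilde F)\Big|\le n^{-1/2}\quad\text{for all }g\text{ in (2)}.\tag{3}$$

### 3.3 Post-processing

The output $\hat B$ is the matrix of absolute values of the entries of $\hat F\hat Q\hat F^T$. If some step is undefined, the output is zero.

## 4 Provable guarantees and lower bounds

We consider two kinds of information about the membership law.

**Condition 1 (mixed nodes).** The measure $\nu$ has a nonzero absolutely continuous part with respect to surface measure on $\mathbb S_p$.

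**Condition 2 (pure nodes only).** We have $\nu=\pi\sum_k\delta_{e_k}$ for some $0<\pi<1/K$.

Condition 2 is the assumption of [15], with a fixed lower bound on the atoms. The assumptions of Section 2.1 are in force in both theorems below.

**Theorem 2.**

*(a) If $p\notin\{1,2\}$ and Condition 1 holds, then $R_n(\nu)\asymp(nd)^{-1/2}$. The global fit with $J\ge1/\alpha$ attains this rate.*

*(b) If $p\in\{1,2\}$, then $R_n(\nu)\ge d^{-1/2}n^{-o(1)}$ for every $\nu$.*

Thus in MMSB itself, the gain of $\sqrt n$ expected in [15] cannot hold uniformly over laws with a given lower bound on the pure masses.

**Theorem 3.** *Let Condition 2 hold.*

*(a) For every $p\ge1$, we have $R_n(\nu)\le d^{-1/2}n^{o(1)}$.*

*(b) If $p$ is irrational, then $R_n(\nu)\ge d^{-1/2}n^{-o(1)}$. If $p=a/b>1$ in lowest terms and $D=b^{K-1}$, then*
$$R_n(\nu)\ge\min\Big\{d^{-1/2},\ (nd^{D+1})^{-\frac1{2(pD+1)}}\Big\}\,n^{-o(1)}.$$

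*(c) If $K=2$ and $p=a/b\in(1,2)$ in lowest terms, then*
$$R_n(\nu)=\min\Big\{d^{-1/2},\ (nd^{b+1})^{-\frac1{2(a+1)}}\Big\}\,n^{o(1)}.$$

For rational $p>1$, part (b) excludes a polynomial gain whenever $\alpha(a-b)b^{K-2}\ge1$. Together with Theorem 2(b), this shows that in dense graphs ($\alpha=1$) Condition 2 gives the rate $n^{-1/2+o(1)}$ for all $K$ and $p$.

**Remark.** The role of rationality can be seen for $K=2$. Near a corner, $\mathbb S_p$ is the curve $v=u^p$ in suitable smooth coordinates. At scales polynomially smaller than the noise, the graph reveals only finitely many moments of the law. For irrational $p$ the curve imposes no linear relation on these moments. For $p=a/b$ it imposes $v^b=u^a$. A displaced curve can cross the original one, so a test must multiply $v^b-u^a$ by a linear factor. This produces the exponents $a+1$ and $b+1$.

## 5 Examples

For $K=2$, the table gives the exponent $\kappa$ in $R_n=n^{-\kappa+o(1)}$. "Pure" means Condition 2. "Pure and mixed" means that $\nu$ also has a nonzero absolutely continuous part. All entries follow from Theorems 2 and 3.

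| Degree | Class | $p=1$ | $4/3$ | $7/5$ | $\sqrt2$ | $3/2$ | $5/3$ | $2$ |
|---|---|---|---|---|---|---|---|---|
| $n^{1/3}$ | pure | 1/6 | 7/30 | 3/16 | 1/6 | 1/4 | 7/36 | 1/6 |
| $n^{1/3}$ | pure and mixed | 1/6 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 | 1/6 |
| $n^{2/3}$ | pure | 1/3 | 11/30 | 1/3 | 1/3 | 3/8 | 1/3 | 1/3 |
| $n^{2/3}$ | pure and mixed | 1/3 | 5/6 | 5/6 | 5/6 | 5/6 | 5/6 | 1/3 |

Each column is a different model. The results do not say that one can gain by renormalizing the memberships of a given MMSB graph.

## 6 Conclusions

Without degree parameters, the normalization of memberships is a substantive assumption. Under Condition 1 it yields the full factor $\sqrt n$ for every $\ell_p$ norm except the two in common use. Under Condition 2 the minimax exponent can jump at rational values of $p$.

Under Condition 2, we have not determined the exponent for rational $p\notin\{1,2\}$ with $\alpha(a-b)b^{K-2}<1$ when $K\ge3$ or $p>2$. The factors $n^{o(1)}$ and the case of subpolynomial degree also remain open. Our constants are not uniform in $p$.

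## References

1. E. Airoldi, D. Blei, S. Fienberg, E. Xing. Mixed membership stochastic blockmodels. *J. Mach. Learn. Res.* 9, 2008.
2. A. Anandkumar, R. Ge, D. Hsu, S. Kakade. A tensor approach to learning mixed membership community models. arXiv:1302.2684.
3. A. Athreya, M. Tang, Y. Park, C. Priebe. On estimation and inference in latent structure random graphs. *Statist. Sci.* 36, 2021.
4. A. Carpentier, S. Delattre, E. Roquain, N. Verzelen. Estimating minimum effect with outlier selection. arXiv:1809.08330.
5. R. Ge, J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. arXiv:1507.02189.
6. J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66, 2020.
7. J. Jin, Z. T. Ke, S. Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
8. V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
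9. J. Lamperti. On the isometries of certain function-spaces. *Pacific J. Math.* 8, 1958.
10. J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.
11. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
12. X. Mao, P. Sarkar, D. Chakrabarti. Overlapping clustering models, and one (class) SVM to bind them all. arXiv:1806.06945.
13. X. Mao, P. Sarkar, D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. arXiv:1709.00407.
14. F. Noskov, M. Panov. Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.
15. M. Panov, K. Slavnov, R. Ushakov. Consistent estimation of mixed memberships with successive projections. arXiv:1707.01350.
16. K. Usevich, I. Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra Appl.* 502, 2016.
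17. Y. Zhang, E. Levina, J. Zhu. Detecting overlapping communities in networks using spectral methods. arXiv:1412.3432.

## 7 Consistency analysis

### 7.1 Concentration of the embeddings

In this subsection we assume Condition 1 or Condition 2. Let $\mathcal G$ be the $\sigma$-field generated by $\Theta$ and the edges with no endpoint in $V_*$. Let $\|\cdot\|_{L^q}$ denote the $L^q$ norm conditional on $\mathcal G$.

**Lemma 1.** *There is a $\mathcal G$-measurable matrix $F$ and, for $1\le\tau\le n^{1/4}$, an event $\mathcal E_\tau\in\mathcal G$ of probability at least $1-C\tau^{-2}-o(1)$ on which the following hold. The matrix $F$ lies in $\mathcal K$, the vectors $X_i^j$ are independent given $\mathcal G$, and for every fixed $q\ge2$,*
$$\|F\hat QF^T-B\|\le\frac{C\tau\sigma}{\sqrt n},\qquad \big|\mathbb E[X_i^j\mid\mathcal G]-\theta_iF\big|\le\frac{C\tau\sigma}{\sqrt n},\qquad\|X_i^j-\theta_iF\|_{L^q}\le C_q\sigma.$$

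**Lemma 2.** *Let $\sigma\le r\le1$. Let $g$ be a $\mathcal G$-measurable function with $\sup_x\|\nabla^kg(x)\|\le Cr^{-k}$ for $k\le J+1$. On $\mathcal E_\tau$,*
$$\|\hat g-\bar g\|_{L^q}\le C_q\Big(\frac{\tau\sigma}{r\sqrt n}+\Big(\frac\sigma r\Big)^{J+1}\Big).$$

### 7.2 Stability of the local fit

The next statement is deterministic.

**Lemma 3.** *Let $r=r_n\to0$. Let $(F,\mu)$ and $(\tilde F,\tilde\mu)$ be admissible, and suppose that $|\int g\,d(\mu F-\tilde\mu\tilde F)|\le2n^{-1/2}$ for all $g$ in (2).*

*(a) There is a permutation matrix $\Pi$ with $\|F\tilde F^{-1}-\Pi\|\le Cr$.*

*(b) If $K=2$, $p=a/b\in(1,2)$ and $r^{J-b}\le n^{-1/2}$, then also*
$$\|F\tilde F^{-1}-\Pi\|^{a+1}\le Cr^{b+1}n^{-1/2}.$$

## 8 Tools

**Lemma 4** ([10], Theorem 5.2 and Lemma 5.1).

*(a) Let $A$ be the adjacency matrix of a graph on $m$ nodes with independent edges, each of probability at most $d/m$, where $d\ge\log m$. Then $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-1/m$.*

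*(b) Let $P$ be symmetric of rank $K$, with smallest nonzero singular value $\lambda$, and let $A$ be symmetric. Their matrices $U,\hat U$ of $K$ leading eigenvectors satisfy $\|\hat U-UO\|_F\le2\sqrt{2K}\,\|A-P\|/\lambda$ for some orthogonal $O$.*

For the lower bounds, let $\mathbf 1$ be the row of ones and put
$$N=\frac{I+\mathbf 1^T\mathbf 1}{4K^2},\qquad B_0=N^2=\frac{I+(K+2)\mathbf 1^T\mathbf 1}{16K^4}.$$
The matrix $B_0$ is invariant under relabelling and is interior to $\mathcal B$. For a law $\lambda$ supported near $\mathbb S_p$, let $\mathbb P_\lambda$ be the law of the graph with i.i.d. positions $x_i\sim\lambda$ and edge probabilities $\rho\,x_iB_0x_j^T$.

**Lemma 5.** *For $j=0,1$ let $\lambda_j=\int\lambda_j^z\,\xi(dz)$, where $\xi$ is a law on $\mathbb S_p$ and each $\lambda_j^z$ is a law supported within distance $\sigma$ of $z$. Suppose that $\lambda_0^z(\{z\})\ge c$, and that*
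$$\Big|\int\Big(\frac{x-z}\sigma\Big)^\gamma\,d(\lambda_0^z-\lambda_1^z)\Big|\le\eta$$
*for all $z$ and all multi-indices $\gamma$. Then $\mathrm{TV}(\mathbb P_{\lambda_0},\mathbb P_{\lambda_1})\le C\eta\sqrt n$.*

*Proof.* Put $\ell_k(x)=(xN)_k$ for $1\le k\le K$, and $\ell_0=1-\sum_{k\ge1}\ell_k$. Near $\mathbb S_p$ these numbers are probabilities bounded away from zero.

We generate the graph by drawing labels for each interaction, as in [1]. Mark each pair of nodes independently with probability $\rho$. For every marked pair, each endpoint $i$ draws a fresh label with probabilities $\ell_0(x_i),\dots,\ell_K(x_i)$. Join the pair if its two labels are equal and nonzero. The edge probability is $\rho\,x_iB_0x_j^T$, as required.

Condition on the marks. The label sequences of different nodes are then independent. Consider a node in $s$ marked pairs. Let $Q_x$ be the law of its sequence at position $x$, and put $Q_j^z=\int Q_x\,\lambda_j^z(dx)$. We have
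$$\sum_{k=0}^K\frac{\ell_k(x)\ell_k(x')}{\ell_k(z)}=1+\langle x-z,x'-z\rangle_z$$
for a bilinear form with bounded coefficients. Write $\Delta=\lambda_0^z-\lambda_1^z$. Since $Q_0^z\ge cQ_z$, the squared Hellinger distance satisfies
$$H^2(Q_0^z,Q_1^z)\le C\sum\frac{(Q_0^z-Q_1^z)^2}{Q_z}=C\iint\big(1+\langle x-z,x'-z\rangle_z\big)^s\,d\Delta\,d\Delta\le C\eta^2(1+C\sigma^2)^s.$$
The last step expands the power into monomials.

Now $H^2$ is jointly convex and is subadditive over independent coordinates. Also $\mathbb E(1+C\sigma^2)^s=(1+C\rho\sigma^2)^{n-1}\le e^C$. So the two joint laws of marks and labels have $H^2\le Cn\eta^2$. The graph is a function of the marks and labels, and $\mathrm{TV}\le H$. ∎

The parameters $(\mu_1,MB_0M^T)$ generate the graph law $\mathbb P_{\mu_1M}$. The usual two-point argument therefore gives, for laws $\mu_0,\mu_1\ge\nu$ on $\mathbb S_p$ and $M\to I$,
$$\mathrm{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_1M})\le\tfrac14\quad\Longrightarrow\quad R_n(\nu)\ge\tfrac12\|MB_0M^T-B_0\|_F.\tag{4}$$

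## 9 Proofs

### 9.1 Proof of Theorem 1

(a) By homogeneity, $\sum_k|(\theta M)_k|^p=\sum_k\theta_k^p$ on a subset of the open orthant of positive Lebesgue measure. This subset has positive measure in one of the open convex cones on which all $(\theta M)_k$ have fixed signs. Both sides are analytic on that cone, so they agree throughout it.

Take determinants of Hessians. Since $p\ne1$, we obtain
$$(\det M)^2\prod_k|(\theta M)_k|^{p-2}=\prod_k\theta_k^{p-2}.$$
Since $p\ne2$, the polynomial $\prod_k(\theta M)_k$ is a nonzero multiple of $\prod_k\theta_k$. By unique factorization, $M$ has exactly one nonzero entry in each row and column. The original identity forces these entries to be $\pm1$.

(b) In the same way, $\sum_{k,l}H_{lk}\theta_l\theta_k^{p-1}=0$ on the open orthant. For $p\notin\{1,2\}$ the exponent vectors $e_l+(p-1)e_k$ are pairwise distinct. The corresponding power functions are linearly independent, so $H=0$. ∎

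### 9.2 Proof of Lemma 1

Let $\Theta_j$ consist of the rows of $\Theta$ indexed by $V_j$, and put $\Sigma_j=\Theta_j^T\Theta_j/m$. Under either condition, $\int\theta^T\theta\,d\nu$ is positive definite. Hence $\Sigma_j\succeq cI$ for all $j$, with probability $1-o(1)$.

The matrix $\rho\Theta_jB\Theta_j^T$ then has $K$-th singular value at least $cd$. It differs from $\mathbb E[A^{jj}\mid\Theta]$ by a diagonal matrix of norm at most $1$. By Lemma 4, with probability $1-o(1)$ there are orthogonal matrices $O_j$ with
$$\|\sqrt m\,\hat U_j-\Theta_j\Sigma_j^{-1/2}O_j\|_F\le C\sigma\sqrt m.$$
Choose $C_0$ to bound the norms of the rows of $\Theta_j\Sigma_j^{-1/2}$. The inequality then also holds with $W_j$ in place of $\sqrt m\,\hat U_j$. Therefore
$$S_j:=\Theta_j^TW_j/m=\Sigma_j^{1/2}O_j+O(\sigma).$$
Put $F=BS_0$. It lies in $\mathcal K$ for a suitable constant $C_1$.

Condition on $\Theta$ and on the edges within blocks. Then $\hat E_{jl}$ has mean $S_j^TBS_l$, and its entries have variance at most $C\sigma^2/n$. By Chebyshev's inequality, all these matrices are within $\tau\sigma/\sqrt n$ of their means, except with probability $C\tau^{-2}$.

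Let $\mathcal E_\tau$ be the intersection of the events above. The means and their inverses are bounded. So on $\mathcal E_\tau$, up to errors $O(\tau\sigma/\sqrt n)$, the matrix $\hat T_j$ equals $S_j^{-1}S_0$ and $\hat Q$ equals $(S_0^TBS_0)^{-1}$. The first two bounds follow from
$$F(S_0^TBS_0)^{-1}F^T=B,\qquad\mathbb E[X_i^j\mid\mathcal G]=\theta_iBS_j\hat T_j.$$

Given $\mathcal G$, different vectors $X_i^j$ depend on disjoint sets of edges. Each is a sum of independent terms bounded by $C/d$, with total variance at most $C/d$. Bernstein's inequality gives the third bound. ∎

### 9.3 Proof of Lemma 2

Work conditionally on $\mathcal G$. Put $x_i=\theta_iF$, and let $Y_i$ be the inner sum in (1). Lemma 1 and Hölder's inequality give $\|Y_i-g(x_i)\|_{L^q}\le C_q\sigma/r$. The $Y_i$ are independent. By the Marcinkiewicz–Zygmund inequality, their centred average has $L^q$ norm at most $C_q\sigma/(r\sqrt n)$.

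For the bias, condition also on $X_i^0$. By multilinearity and independence, we may replace $X_i^1,\dots,X_i^J$ by their means. Replacing these means by $x_i$ changes the term of order $k\ge1$ by at most
$$Cr^{-k}\,\frac{\tau\sigma}{\sqrt n}\,\big(|X_i^0-x_i|+\sigma\big)^{k-1}.$$
This has expectation at most $C\tau\sigma/(r\sqrt n)$. What remains is the Taylor polynomial of $g$ at $X_i^0$, evaluated at $x_i$. It differs from $g(x_i)$ by at most $C(|X_i^0-x_i|/r)^{J+1}$, which has expectation at most $C(\sigma/r)^{J+1}$. ∎

### 9.4 Proof of Lemma 3

Put $M=F\tilde F^{-1}$.

**Part (a).** Take $\gamma=0$ and a net point $z$ within $r$ of $e_kF$. Then $\int g_{z,0}\,d(\mu F)\ge\pi/2$, so $\tilde\mu\tilde F$ has mass within $3r$ of $e_kF$. Thus every row of $M$ is within $Cr$ of $\mathbb S_p$. By symmetry, the same holds for $M'=M^{-1}$. In particular, all entries of both matrices lie in $[-Cr,C]$.

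Since $\sum_lM_{kl}M'_{lk}=1$, there is an index $l=l(k)$ with $M_{kl},M'_{lk}\ge c$. For $j\ne k$, every term of the sum $\sum_{l'}M_{jl'}M'_{l'k}=0$ is at least $-Cr$. Hence $|M_{jl}|\le Cr$. It follows that $k\mapsto l(k)$ is a permutation, and that all other entries of $M$ are $O(r)$. The rows have $\ell_p$ norm $1+O(r)$, which proves (a).

**Part (b).** Relabel the second pair so that $\Pi=I$. Let $h\le Cr$ be the largest absolute entry of $M-I$, and assume $h>0$. We may exchange the two communities. We may also exchange the two pairs, which replaces $M-I$ by $-(M-I)+O(h^2)$. So we can assume that all entries of $M-I$ are at most $2h$ in modulus, and that
$$M_{11}-1\ge h/2\qquad\text{or}\qquad t:=M_{12}\ge h/2.$$

Write a point of the plane as $\theta F$. Near $\theta=e_1$ use the coordinates $u=\theta_2/\theta_1$ and $v=\theta_1^{-p}-1$. Put
$$y(u)=M_{12}+M_{22}u,\qquad\varphi(u)=(M_{11}+M_{21}u)^p-1.$$
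The curves $\mathbb S_pF$ and $\mathbb S_p\tilde F$ become, respectively,
$$\Gamma:\ v=u^p,\ \ u\ge0,\qquad\qquad\tilde\Gamma:\ v=\varphi(u)+y(u)^p,\ \ y(u)\ge0.$$
Their endpoints, given by $u=0$ and by $y(u)=0$, carry mass at least $\pi/2$.

We work in a ball of radius $O(r)$ that contains the $3r$-neighbourhoods of both endpoints. Let $\bar r=O(r)$ bound $|u|$ on this ball. The functions $u,v,y,\varphi$ are $O(r)$ there and have bounded derivatives.

Let $j\in\{b,b+1\}$. Say that $\psi$ is a *separator of order $j$* if, on this ball, $\psi\le0$ on $\Gamma$, $\psi\ge0$ on $\tilde\Gamma$, and $\|\nabla^k\psi\|\le Cr^{\max(j-k,0)}$ for $k\le J+1$. Such a function satisfies
$$|\psi|\le Cr^jn^{-1/2}\quad\text{at both endpoints}.\tag{5}$$
To see this, take a net point $z$ within $r$ of the endpoint, and expand $\psi$ at $z$ to order $J$. The hypothesis of the lemma gives
$$\int\chi\Big(\frac{x-z}r\Big)\psi\,d(\tilde\mu\tilde F-\mu F)\le Cr^jn^{-1/2}+Cr^{J+1}\le Cr^jn^{-1/2}.$$
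By the sign conditions, the left side is at least $\pi/2$ times the value of $|\psi|$ at the endpoint.

We now construct a separator in each of three cases. The derivative bounds will hold because every term is a product of at least $j$ factors that are $O(r)$ and have bounded derivatives.

*Case 1: $M_{11}-1\ge h/2$.* On $\tilde\Gamma$ we have $\varphi(u)\ge h/3$ and $\big|y^p-|u|^p\big|\le Chr^{p-1}=o(h)$. So $v\ge|u|^p+h/4$ there. The function $\psi=v^b-u^a$ vanishes on $\Gamma$ and is at least $(h/4)^b$ on $\tilde\Gamma$. By (5), $h^b\le Cr^bn^{-1/2}$. Hence $h^{a+1}\le h^{b+1}\le Cr^{b+1}n^{-1/2}$.

In the other two cases $t\ge h/2$. For $0\le u\le\bar r$ we then have
$$y\ge u+t/2,\qquad|\varphi(u)-\varphi(0)|\le Ctu\le y^p/2.\tag{6}$$
Let $\Delta(u)=\varphi(u)+y^p-u^p$ be the height of $\tilde\Gamma$ above $\Gamma$. Then
$$\Delta'(u)=p\,(y^{p-1}-u^{p-1})+O(t)\ge c\,t\,(t+u)^{p-2}.\tag{7}$$
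The term $O(t)$ is absorbed because $p<2$ and $t+u\to0$.

*Case 2: $t\ge h/2$ and $\varphi(0)\ge0$.* Take
$$\psi=\big(v-\varphi(u)+\varphi(0)\big)^b-y^a.$$
This is nonnegative on $\tilde\Gamma$. On $\Gamma$, the expression in parentheses equals $y^p-\Delta(u)+\varphi(0)$. It is at most $y^p-t^p$ by (7), and at least $-y^p/2$ by (6). So $\psi\le0$ on $\Gamma$. At the endpoint of $\Gamma$ we have $\psi=-t^a$. By (5), $t^a\le Cr^bn^{-1/2}$, which suffices since $t\le Cr$.

*Case 3: $t\ge h/2$ and $s:=-\varphi(0)>0$.* Here the curves may cross. Let $u_0$ minimize $|\Delta|$ on $[0,\bar r]$. For $u\in[0,\bar r]$ put $\bar u=\max(u,u_0)$. Since $\Delta$ is increasing, $(u-u_0)\Delta(u_0)\ge0$. So (7) gives
$$(u-u_0)\Delta(u)\ge c\,t\,(t+\bar u)^{p-2}(u-u_0)^2.\tag{8}$$

Put $Z=y^p$ and $W=u^p-\varphi(u)$, so that $Z-W=\Delta(u)$. By (6), $W\ge s-Z/2\ge-Z/2$. Therefore
$$\sum_{i=0}^{b-1}Z^iW^{b-1-i}\ge\tfrac12\max(Z,W)^{b-1}\ge c\,(Z+s)^{b-1}.\tag{9}$$
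We also have
$$Z+s\ge c\,t\,(t+\bar u)^{p-1}.\tag{10}$$
If $\bar u=u$, this follows from (6). Otherwise $u_0>0$, so $\Delta(u_0)\le0$. Since $\Delta(0)=t^p-s$, inequality (7) then gives
$$s\ge t^p+c\,t\,u_0(t+u_0)^{p-2}\ge c\,t\,(t+u_0)^{p-1}.$$

Combine (8)–(10), and note that $(p-1)(b-1)+p-2=a-b-1\ge0$. For some constant $c_1>0$,
$$(u-u_0)(Z^b-W^b)\ge c_1t^b(t+\bar u)^{a-b-1}(u-u_0)^2\ge c_1t^{a-1}(u-u_0)^2.$$
Consequently
$$\psi=(u-u_0)\big[(v-\varphi(u))^b-y^a\big]+c_1t^{a-1}(u-u_0)^2$$
is nonpositive on $\Gamma$. On $\tilde\Gamma$ the square bracket vanishes, so $\psi\ge0$. The endpoint of $\tilde\Gamma$ has $u=-t/M_{22}\le-t/2$, and there $\psi\ge c_1t^{a+1}/4$. Thus (5) with $j=b+1$ gives $t^{a+1}\le Cr^{b+1}n^{-1/2}$. ∎

### 9.5 Proof of Theorem 2

**Part (a), upper bound.** Put $\Lambda_\mu(M)=\int\Psi(\theta M)\,d\mu$. This function vanishes at every signed permutation matrix, and $\Lambda_\mu\ge\Lambda_\nu\ge0$.

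For invertible $M$, the set where a coordinate of $\theta M$ vanishes has zero surface measure. So Theorem 1(a) shows that $\Lambda_\nu$ has no other invertible zeros. The second derivative of $\Lambda_\mu$ at $I$ in the direction $H$ is
$$2p^2\int e^{-|\theta|^2}(\theta_1\cdots\theta_K)^{2J+4}\Big(\sum_k\theta_k^{p-1}(\theta H)_k\Big)^2d\mu.$$
By Theorem 1(b) and $\mu\ge\nu$, it is at least $c\|H\|_F^2$. The same holds at every signed permutation matrix, by the symmetry of $\Psi$.

The derivatives of $\Psi$ up to order $J+4$ are continuous and decay rapidly. By Lemma 1 with $\tau=n^{1/4}$ and a large $q$, we have $\max_{i,j}|X_i^j-\theta_iF|=o_P(1)$. Hence $\hat\Lambda(G)$ differs from $m^{-1}\sum_{i\in V_*}\Psi(\theta_iFG)$ by $o_P(1)$ in the $C^2$ norm, on any fixed compact set of invertible matrices. By the uniform law of large numbers, the same holds with $\Lambda_\mu(FG)$ in place of this average.

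It follows that
$$\Lambda_\nu(F\hat G)\le\hat\Lambda(\hat G)+o_P(1)\le\hat\Lambda(F^{-1})+o_P(1)=o_P(1).$$
So $F\hat G$ is within $o_P(1)$ of a signed permutation matrix $S$. The third derivatives of $\Lambda_\mu$ are bounded uniformly in $\mu$. Thus, with probability $1-o(1)$, the function $\hat\Lambda$ is $c$-strongly convex on a ball of fixed radius about $F^{-1}S$. Since $F^{-1}S\in\mathcal K$, we have $\hat\Lambda(\hat G)\le\hat\Lambda(F^{-1}S)$, and so
$$\|\hat G-F^{-1}S\|\le C\|\nabla\hat\Lambda(F^{-1}S)\|.$$

Each entry of this gradient is an estimate of the form (1), where $g(x)$ is a partial derivative of $\Psi(xG)$ in $G$ at $G=F^{-1}S$. Its target $\bar g$ is zero, because $\nabla\Psi$ vanishes on the unit $\ell_p$ sphere. Apply Lemma 2 with $r=1$ to each of the finitely many $S$. Since $J\ge1/\alpha$, the gradient is $O_P(\sigma/\sqrt n)$.

By Lemma 1, $\hat F\hat Q\hat F^T=S^TBS+O_P(\sigma/\sqrt n)$. Taking absolute values removes the signs, since $B$ is nonnegative.

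**Part (a), lower bound.** Fix $\mu$, and compare $B_0$ with $(1+t)B_0$ for small $t$. All edge probabilities lie in $[c\rho,1/2]$. So the Kullback–Leibler divergence is at most $Cn^2\rho t^2$, even if $\Theta$ is revealed. Take $t=c(nd)^{-1/2}$, and apply Pinsker's inequality and (4).

**Part (b).** We use a one-parameter group $M_t$.

- For $p=1$, let $M_t$ be the identity matrix with first row replaced by $(e^{-t},1-e^{-t},0,\dots,0)$.
- For $p=2$, let $M_t$ be the rotation by angle $t$ in the first two coordinates.

In both cases the derivative of $M_tB_0M_t^T$ at $t=0$ is nonzero. For each $z\in\mathbb S_p$ we can choose a sign $\varsigma=\varsigma(z)$, measurably, such that $zM_{\varsigma t}\in\mathbb S_p$ for $0\le t\le1/2$.

Fix $\varepsilon>0$ and an integer $J\ge1/\varepsilon$, and put $L=\sigma n^{-\varepsilon}$. Let $\xi=\nu/|\nu|$, $w_0=(1+|\nu|)/2$ and $w_1=\dots=w_J=(1-w_0)/J$. Let $P_0,\dots,P_J$ be the Lagrange basis polynomials for the nodes $0,\dots,J$. For a small constant $s>0$, put
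$$w_k'(z)=\sum_jw_jP_k(j+\varsigma s)=w_k+O(s).$$
These weights are positive and sum to one, and $w_0'\ge|\nu|$. Define
$$\mu_0=\int\sum_kw_k'(z)\,\delta_{zM_{\varsigma kL}}\,\xi(dz),\qquad\mu_1=\int\sum_jw_j\,\delta_{zM_{\varsigma jL}}\,\xi(dz),\qquad M=M_{sL}.$$
Both laws are supported on $\mathbb S_p$ and dominate $\nu$.

Fix $z$ and $\gamma$, and let $f(t)=((zM_{\varsigma t}-z)/\sigma)^\gamma$. The corresponding moments of the components of $\mu_0$ and $\mu_1M$ differ by
$$\sum_kw'_kf(kL)-\sum_jw_jf\big((j+\varsigma s)L\big).$$
This expression vanishes when $f$ is replaced by a polynomial of degree at most $J$. The function $f$ is entire, and $|f|\le1$ on a complex disc $|t|\le c\sigma$, for all $\gamma$. By Cauchy's estimates, the difference is at most $C(L/\sigma)^{J+1}=o(n^{-1/2})$.

Lemma 5 and (4) give $R_n(\nu)\ge c\sigma n^{-\varepsilon}$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

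### 9.6 Proof of Theorem 3

**Upper bounds in (a) and (c).** Fix $0<\varepsilon<\alpha/2$. Use the local fit with $r=\sigma n^\varepsilon$ and $J\ge1/\varepsilon$. For (c), take $J$ large enough that also $r^{J-b}\le n^{-1/2}$.

By Lemma 2 with $\tau=n^{\varepsilon/2}$, each function in (2) satisfies $\|\hat g-\bar g\|_{L^q}\le C_qn^{-1/2-\varepsilon/2}$ on $\mathcal E_\tau$. There are polynomially many such functions. Apply Markov's inequality with a large $q$ and a union bound. With probability $1-o(1)$, the matrix $F$ and the empirical law of $(\theta_i)_{i\in V_*}$ then form an admissible pair that satisfies (3).

Lemma 3 compares this pair with the pair chosen by the fit. Together with the bound on $\hat Q$ in Lemma 1, it gives $\mathrm{dist}(\hat B,B)\le Cr$. In case (c) it also gives $\mathrm{dist}(\hat B,B)\le C(r^{b+1}n^{-1/2})^{1/(a+1)}$. Since $\varepsilon$ is arbitrary, both upper bounds follow.

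It remains to prove (b). For $K=2$ we have $D=b$ and $pD=a$, so (b) contains the lower bound in (c).

Fix $\varepsilon>0$ and an integer $J\ge1/\varepsilon$. For rational $p$, require also $J\ge pD$. For irrational $p$, put $D=J+1$. Write $u=(u_2,\dots,u_K)$ and $V(u)=p^{-1}\sum_lu_l^p$. Let $\mathcal A$ be the set of monomials $u^\gamma v^i$ with $|\gamma|\le J$ and $i<D$.

**Step 1: the monomials in $\mathcal A$ are linearly independent on the surface $v=V(u)$.** Suppose that a linear combination $P$ of them satisfies $P(u,V(u))=0$ on the cube $[0,1]^{K-1}$.

For irrational $p$, restrict to rays through the origin. The numbers $|\gamma|+pi$ are distinct for distinct pairs $(|\gamma|,i)$. So every homogeneous part of the coefficient of every $v^i$ vanishes, and $P=0$.

For $p=a/b$, substitute $u_l=w_l^b$. This gives a polynomial identity in $w$, so we may multiply each $w_l$ by any $b$-th root of unity. Since $\gcd(a,b)=1$, the polynomial $P(u,\cdot)$ vanishes at $p^{-1}\sum_l\omega_lu_l^p$ for every tuple $\omega$ of $b$-th roots of unity. For generic $u$ these are $D$ distinct points. The degree in $v$ is less than $D$, so $P=0$.

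**Step 2: two laws with the same moments on $\mathcal A$.** Let $0<L\le\sigma n^{-\varepsilon}$. Give a point $x\in\mathbb R^K$ the rescaled coordinates
$$u=(x_2,\dots,x_K)/L,\qquad v=(1-x_1)/L^p.$$
For $u$ in the cube, let $\theta_L(u)$ be the point of $\mathbb S_p$ with these $u$-coordinates. Its $v$-coordinate $V_L(u)$ tends to $V(u)$ uniformly as $L\to0$.

For $0\le s'\le s\le1$, let $M$ be the identity matrix with first row replaced by $(1-s'L^p,\,sL,\,0,\dots,0)$. It fixes $e_2,\dots,e_K$, and it acts by
$$u_2\mapsto u_2+sx_1,\qquad v\mapsto v+s'x_1.$$

Put $\pi'=\pi/(1-(K-1)\pi)\in(0,1)$. For a probability density $1+f$ on the cube, let $\zeta_f=\pi'\delta_0+(1-\pi')(1+f)\,du$. Let $\lambda_f$ be the image of $\zeta_f$ under $\theta_L$. We write $\zeta$ and $\lambda$ when $f=0$.

We look for $f$ in the span of the functions $P(u,V_L(u))$, $P\in\mathcal A$, such that
$$\int P\,d\lambda_f=\int P\,d(\lambda M)\qquad\text{for all }P\in\mathcal A.\tag{11}$$
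This is a linear system for the coefficients of $f$, with right side $O(s)$. Its Gram matrix has a nonsingular limit as $L\to0$, by Step 1. So the solution satisfies $\sup|f|\le Cs$ and is continuous in $s'$. The equation for $P=1$ gives $\int f=0$. Thus $1+f$ is a density when $s$ is a small constant.

**Step 3: for rational $p$, we can also match $v^D$.** Put
$$\Phi(u,v)=\prod_\omega\Big(v-\frac1p\sum_l\omega_lu_l^p\Big),$$
where $\omega$ runs over the tuples of Step 1. The product is unchanged when any $u_l^p$ is multiplied by a $b$-th root of unity. It is therefore a real polynomial in $v$ and the $u_l^a$. Its degree in $u$ is at most $pD$, so $\Phi-v^D$ lies in the span of $\mathcal A$. It suffices to match $\int\Phi$.

We have $\Phi(u,V(u))=0$. Hence, as $L\to0$, the integral $\int\Phi\,d\lambda_f$ tends to zero, while $\int\Phi\,d(\lambda M)$ tends to
$$\int\Phi\big(u_2+s,u_3,\dots,u_K,V(u)+s'\big)\,d\zeta=\int\partial_v\Phi(u,V(u))\,\big(s'-su_2^{p-1}\big)\,d\zeta+O(s^2).$$
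Here
$$\partial_v\Phi(u,V(u))=\prod_{\omega\ne(1,\dots,1)}\frac1p\sum_l(1-\omega_l)u_l^p.$$
In the open cube every factor has positive real part, and the nonreal factors come in conjugate pairs. So this product is positive there.

For a small fixed $s$, the limit is therefore negative at $s'=0$ and positive at $s'=s$. By the intermediate value theorem, for all small $L$ some $s'\in[0,s]$ makes (11) hold for $P=v^D$ as well.

**Step 4: the remaining moments.** Both $\lambda_f$ and $\lambda M$ are supported where $|1-x_1|\le CL^p$ and $|x_l|\le CL$ for $l\ge2$. Each monomial in $(x-e_1)/\sigma$ is a constant multiple of some $u^\gamma v^i$.

If its degree exceeds $J$, it is bounded by $C(L/\sigma)^{J+1}=o(n^{-1/2})$ on the supports. For irrational $p$, this covers all unmatched monomials. For rational $p$, any other unmatched monomial has $i\ge D$ and degree at least $D+1$. It is then bounded by $CL^{pD+1}/\sigma^{D+1}$.

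Take $L=\sigma n^{-\varepsilon}$ for irrational $p$. For rational $p$, take
$$L=\min\Big\{\sigma n^{-\varepsilon},\ c\big(\sigma^{D+1}n^{-1/2}\big)^{1/(pD+1)}\Big\}$$
with a small constant $c$. Define
$$\mu_0=\pi\sum_{k\ge2}\delta_{e_k}+\big(1-(K-1)\pi\big)\lambda_f,\qquad\mu_1=\pi\sum_{k\ge2}\delta_{e_k}+\big(1-(K-1)\pi\big)\lambda.$$
Both laws dominate $\nu$. Lemma 5, with $\xi$ supported on $e_1,\dots,e_K$, gives $\mathrm{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_1M})\le1/4$. Finally, since $p>1$,
$$(MB_0M^T-B_0)_{12}=sL\,(B_0)_{22}-s'L^p(B_0)_{12}\ge cL.$$
By (4), $R_n(\nu)\ge cL$. Since $\varepsilon$ is arbitrary, (b) follows. ∎
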